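# Firth's Correction as a Penalized Likelihood in Curved Regression Models: Classification, Resultants and Finite Emax Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when Firth's bias-reducing modified score is the gradient of a penalized log-likelihood for every design. The result covers real-analytic regression models with exponential family responses, known dispersion and at least two parameters, provided the model is not a reparametrized linear model on the variance-stabilized scale. Locally, and up to a link function and a projective change of parameters, there are exactly two classes. The first consists of generalized linear models, with a power condition on the link if the response is not Gaussian. The second is Gaussian regression on a rational function of one transformed covariate, where the penalty involves the resultant of numerator and denominator.

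The Gaussian Emax model, parametrized by its coefficients, belongs to the second class. From its penalty we derive an estimator for sums of $k$ increasing Emax curves that is finite and admissible for every data set and every design with at least $2k+1$ doses, measured from the lowest one. The estimator is asymptotically efficient. For $k=1$ it estimates $\log ED_{50}$ with bias $O(n^{-2})$.

## 1. Introduction

Firth (1993) removed the first-order bias of the maximum likelihood estimator (MLE) by adding a term to the score. In an exponential family with canonical parameters, this term is the gradient of the logarithm of the Jeffreys prior. Having an objective function matters: it is how Kosmidis and Firth (2021) prove that the estimates are finite in logistic regression.

In general, however, the added term is not a gradient. Kosmidis and Firth (2009) derived it for exponential family nonlinear models, but gave a necessary and sufficient condition for the existence of a penalty only for generalized linear models.

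The Emax dose-response model shows why the nonlinear case is of interest. Aletti, Flournoy, May and Tommasi (2025) proved that, with three doses, the MLE fails to exist for concave non-increasing data (their Case 1) and for convex data (their Case 2). In their simulations Firth's correction almost always repairs Case 2 and almost never Case 1. They also observe that their modified score comes from no penalized likelihood. Zhang, Pradhan and Zhao (2025) meet the same obstacle with binary responses.

Our main result, Theorem 3.1, lists all curved analytic models in which a penalty exists for every design. Beyond generalized linear models there is just one further class: Gaussian regression on a rational function $P/Q$, parametrized by its coefficients. Its penalty is
$$
\tfrac14\log\det I+\tfrac12\log|\operatorname{Res}(P,Q)|,
$$
where $I$ is the Fisher information and $\operatorname{Res}$ is the resultant. With three parameters, this class consists of the Emax hyperbola, up to transformations of the dose and the mean. Thus the obstacle met by Aletti et al. is removed by a change of parameters. The one met by Zhang et al. cannot be removed in this way (Corollary 3.7).

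The explicit penalty also accounts for the difference between the two Cases. It is a barrier against every way of leaving the Emax parameter space except the one associated with Case 1. One more term closes that exit and makes the estimate of $\log ED_{50}$ first-order unbiased.

Other penalties have been proposed for related purposes. Jeffreys-type priors for nonlinear models appear in Bornkamp (2012) and Zhang et al. (2025). Kosmidis and Lunardon (2024) reduce bias with data-dependent penalties, which differ from Firth's modification. Hirose and Mano (2020) choose a prior that removes the bias of one scalar estimand, and our additional term is an instance of their principle.

Section 2 fixes the notation, and Section 3 proves the classification. Section 4 treats the Emax model and sums of Emax curves. Section 5 gives practical guidelines. Two technical lemmas are proved in the Appendix.

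## 2. Model and Notation

### 2.1. Firth's Modification

Let $\mathcal X\subset\mathbb R^d$ and $\Theta\subset\mathbb R^p$ be open and connected, with $p\ge2$. Responses are independent and belong to a natural exponential family with known dispersion $\phi$. At $x\in\mathcal X$ the mean $\mu(x,\theta)$ is real-analytic in $(x,\theta)$, and the variance is $\phi V(\mu)$. A design takes $n_i$ observations at $x_i$, $i=1,\dots,M$, and we put $w_i=n_i/\phi$.

We work on the variance-stabilized scale:
$$
\eta=\int^\mu V^{-1/2},\qquad \psi(\eta)=\tfrac14\log V(\mu).
$$
The function $V$ is constant exactly for Gaussian responses, for which we take $\eta=\mu$ and $\psi=0$.

Write $\eta_x=\eta(x,\cdot)$ and $\psi'_x=\psi'(\eta_x)$. Let $J_x=d\eta_x$ be the differential in $\theta$, and let $H_x$ be the Hessian. A subscript $i$ stands for $x_i$. The information matrix and the leverages are
$$
I=\sum_i w_i\,J_i\otimes J_i,\qquad h_i=w_i\,I^{-1}(J_i,J_i),\qquad \sum_i h_i=p.
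$$

Firth's modification, in its expected-information form, adds to the score the term
$$
A=\tfrac12\sum_i w_iV(\mu_i)^{-1}\operatorname{tr}(I^{-1}\operatorname{Hess}\mu_i)\,d\mu_i
$$
(Firth, 1993; Kosmidis and Firth, 2009). Since $d\mu=V^{1/2}J$ and $\operatorname{Hess}\mu=V^{1/2}(H+2\psi'J\otimes J)$, we have
$$
A=\tfrac12\sum_i w_i\operatorname{tr}(I^{-1}H_i)\,J_i+\sum_i h_i\psi'_iJ_i. \tag{1}
$$

### 2.2. Integrable and Curved Models

The model is **integrable** if, for every design, $dA=0$ wherever $I$ is nonsingular. Equivalently, the modified score is locally the gradient of a penalized log-likelihood. Since $A$ is continuous and homogeneous of degree zero in the weights, we may allow all positive weights.

Given points $x_0,\dots,x_p$, let $c_i$ be the signed $p\times p$ minors of the matrix with rows $J_0,\dots,J_p$. Put
$$
e_i=c_iJ_i,\qquad B=\sum_{i=0}^p c_iH_i,\qquad\text{so that}\quad \sum_{i=0}^p e_i=0. \tag{2}
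$$
The model is **curved** if $B\ne0$ for some $x_0,\dots,x_p$ and $\theta$. This is nonzero intrinsic curvature in the sense of Bates and Watts (1980).

If some design has nonsingular information and the model is not curved, then the coefficients in $J_x=\sum_{i=1}^pz_i(x)J_i$ are locally free of $\theta$. In that case $\eta$ is a linear model in the coordinates $\eta_1,\dots,\eta_p$.

*Generic* will mean outside the zero set of a nonzero analytic function. Both $B$ and $(\det I)^2dA$ are analytic in the design points and in $\theta$. Hence each of the two properties above holds on $\mathcal X\times\Theta$ if and only if it holds on a nonempty open product subset. We shrink $\mathcal X$ and $\Theta$ whenever convenient.

In a curved model, generically $B\ne0$ and all $c_i\neq0$. Let $v_{ij}$ be the vector on which $e_i=1$, $e_j=-1$ and the other $e_l$ vanish. The vectors $v_{i0}$ form a basis, and $v_{ij}=v_{i0}-v_{j0}$. By polarization,
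$$
\text{a quadratic map that vanishes at every } v_{ij} \text{ is zero.} \tag{3}
$$
The same statement holds on $\ker J_1$, using the $v_{ij}$ with $i,j\ne1$.

## 3. Models Whose Modified Score Is a Gradient

**Theorem 3.1.** *In the setting of Section 2, a curved model is integrable if and only if, on some nonempty open subset of $\mathcal X\times\Theta$,*
$$
\mu(x,\theta)=G\big(x,u(x,\theta)\big),
$$
*where $G$ is analytic, $\partial G/\partial u\ne0$, and one of the following holds.*

*(a) Generalized linear type. We have $u=\ell_x(\theta)/\beta(\theta)$, where $\ell_x$ and $\beta$ are affine in $\theta$, $\ell_x$ is analytic in $x$, and $\beta$ is free of $x$. Moreover, either the response is Gaussian, or $\partial G/\partial u=a(x)V(G)^\gamma$ for a function $a$ and a constant $\gamma$.*

*(b) Rational type. The response is Gaussian and*
$$
u=\frac{P_\theta(\tau(x))}{Q_\theta(\tau(x))}.
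$$
*Here $\tau$ is a real analytic function, and $P_\theta,Q_\theta$ are polynomials of degrees $k_1,k_2\ge1$ with $k_1+k_2+1=p$. Their $p+1$ coefficients form a basis of the affine functions of $\theta$.*

Type (a) is a generalized linear model after a projective change of parameters, and its power condition is the one found by Kosmidis and Firth (2009). In type (b), one may for instance take $Q$ monic and use the remaining coefficients as parameters.

### 3.1. The Explicit Penalty

**Lemma 3.2.** *(i) Let $\eta_x=g(\ell/q)$, with $\ell,q$ affine and $g'\neq0$. Put $m_x=g'/q^2$ and $K_x=q\,d\ell-\ell\,dq$. Then $J_x=m_xK_x$, and with $\omega_x=\frac12d\log|m_x|$,*
$$
H_x=J_x\otimes\omega_x+\omega_x\otimes J_x. \tag{4}
$$

*(ii) Whenever (4) holds for some covectors $\omega_x$,*
$$
A=\tfrac12\,d\log\det I-\sum_i h_i\nu_i,\qquad \nu_x=\omega_x-\psi'_xJ_x. \tag{5}
$$

*Proof of Lemma 3.2.* (i) The derivative of $K_x$ is antisymmetric, while $H_x$ is symmetric. So $H_x$ is the symmetric part of $dm_x\otimes K_x$.

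(ii) By (4), the first term of (1) is $\sum_iw_iI^{-1}(J_i,\omega_i)J_i$. On the other hand,
$$
\tfrac12d\log\det I=\sum_iw_iH_i(I^{-1}J_i,\cdot)=\sum_ih_i\omega_i+\sum_iw_iI^{-1}(J_i,\omega_i)J_i.
$$
Subtracting gives (5). ∎

**Theorem 3.3.** *Curved models of type (a) or (b) are integrable. For type (b), on the set where that representation holds and $I$ is nonsingular,*
$$
A=d\Big[\tfrac14\log\det I+\tfrac12\log|\operatorname{Res}(P_\theta,Q_\theta)|\Big]. \tag{6}
$$

*Proof of Theorem 3.3.* In both types $K_x=S(\theta)^Tz(x)$, for a $p\times p$ matrix $S(\theta)$ and a vector $z(x)\in\mathbb R^p$.

For type (a), complete $\beta$ to a basis $\beta,\alpha_1,\dots,\alpha_p$ of the affine functions. Then $K_x=\sum_jz_j(x)(\beta\,d\alpha_j-\alpha_j\,d\beta)$. For type (b), $K_x=(Q\,dP-P\,dQ)(\tau(x))$ has degree at most $p-1$ in $\tau$, so we take $z=(1,\tau,\dots,\tau^{p-1})^T$.

It follows that $I=S^TZS$, where $Z=\sum_iw_im_i^2z_iz_i^T$, and that
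$$
d\log\det Z=2\sum_ih_i\,d\log|m_i|=4\sum_ih_i\omega_i.
$$
Substituting in (5),
$$
A=\tfrac14d\log\det I+\tfrac12d\log|\det S|+\sum_ih_i\psi'_iJ_i. \tag{7}
$$

The last sum vanishes for Gaussian responses. Otherwise the power condition gives $\omega_x=(2\gamma-1)\psi'_xJ_x-d\log|\beta|$. Here $\gamma\ne\frac12$, because for $\gamma=\frac12$ the model is not curved. The last sum in (7) is then the exact form
$$
\frac{\frac14d\log\det Z+p\,d\log|\beta|}{2\gamma-1}.
$$

It remains to compute $\det S$ for type (b). The linear map $(\dot P,\dot Q)\mapsto Q\dot P-P\dot Q$ sends $\mathbb R^{p+1}$ to $\mathbb R^p$ and annihilates $(P,Q)$. Its vector of signed maximal minors is therefore a multiple of $(P,Q)$.

Delete the column of the leading coefficient of $\dot Q$, and expand along the row of highest degree. What remains is the leading coefficient of $Q$ times a Sylvester determinant. So the vector of minors is $\pm\operatorname{Res}(P,Q)\cdot(P,Q)$.

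The pairs $(P_\theta,Q_\theta)$ range over a hyperplane on which a fixed linear form equals $1$, and $S$ is the restriction of our map to the kernel of that form. Hence $\det S$ is a nonzero constant times $\operatorname{Res}(P,Q)$, and (7) becomes (6). ∎

### 3.2. Consequences of Designs with $p$ Points

From here to the end of Section 3.4, the model is curved and integrable.

**Lemma 3.4.** *After shrinking $\mathcal X$ and $\Theta$, equation (4) holds with analytic covectors $\omega_x$ that satisfy $d\omega_x=0$. Near any base point $\theta^\circ$, $\eta_x$ is a function of $\ell_x/q_x$, where*
$$
\ell_x(\theta)=J_x(\theta^\circ)(\theta-\theta^\circ),\qquad q_x(\theta)=1-\omega_x(\theta^\circ)(\theta-\theta^\circ).
$$

*Proof of Lemma 3.4.* Take $p$ points with independent $J_i$. Use $\eta_1,\dots,\eta_p$ as local coordinates, with coordinate vector fields $\partial_j$. Then $h_i=1$ and $I^{-1}=\sum_jw_j^{-1}\partial_j\otimes\partial_j$, so
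$$
A=\tfrac12\sum_{i,j}\frac{w_i}{w_j}H_i(\partial_j,\partial_j)\,d\eta_i+\sum_id\psi(\eta_i).
$$
The functions $1$ and $w_i/w_j$, $i\neq j$, are linearly independent. Hence $H_1(\partial_p,\partial_p)\,d\eta_1$ is closed, and $\partial_p[H_1(\partial_p,\partial_p)]=0$.

Define a vector field $v$ by $\alpha(v)=\det(J_1,\dots,J_{p-1},\alpha)$ for all covectors $\alpha$. Put $F=H_1(v,v)$ and write $y=x_p$. Since $\partial_p=v/J_y(v)$, the last equation reads
$$
J_y(v)\,D_vF=2F\,\big[H_y(v,v)+J_y(D_vv)\big],
$$
where $D_v$ is the derivative along $v$. By analyticity this holds for all $y$.

Let $y$ run through any $p+1$ points, and sum with the coefficients $c_i$ of (2). We obtain $F\cdot B(v,v)=0$. The second factor is not identically zero. Indeed, every $v_{ij}$ is a multiple of $v$ for a suitable choice of the $p-1$ points defining $v$, so (3) applies. Both factors are analytic, and therefore $F\equiv0$.

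Applying (3) on $\ker J_1$ shows that $H_x$ vanishes on $\ker J_x$, generically. Where $J_x\ne0$, this is equivalent to (4) with a unique analytic $\omega_x$.

For $p$-point designs, (5) now gives $\sum_{i=1}^pd\omega_{x_i}=0$. Letting all the points tend to $x$ yields $d\omega_x=0$.

Take $\Theta$ to be a ball. Write $\omega_x=d\varphi$ with $\varphi(\theta^\circ)=0$, and put $K=e^{-2\varphi}J_x$. By (4),
$$
\partial K_b/\partial\theta_a=K_a\omega_b-\omega_aK_b,
$$
which is antisymmetric in $(a,b)$. Thus $\partial^2K_b/\partial\theta_c\partial\theta_a$ is symmetric in $(c,a)$ and antisymmetric in $(a,b)$, so it is zero. Hence $K$ is affine. Its value and derivative at $\theta^\circ$ give $K=q_x\,d\ell_x-\ell_x\,dq_x$. Therefore $d\eta_x$ is proportional to $d(\ell_x/q_x)$. ∎

Let $\mathcal A$ be the $(p+1)$-dimensional space of affine functions of $\theta$, and set
$$
L_x=\operatorname{span}(q_x,\ell_x)\subset\mathcal A,\qquad \kappa_x=q_x\wedge\ell_x\in\Lambda^2\mathcal A .
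$$
The covector field $K$ determines $\kappa_x$, and a change of base point multiplies $K$ by a constant. So it only rescales $\kappa_x$ and leaves the plane $L_x$ unchanged.

Identify a covector $\alpha$ at $\theta^\circ$ with the affine function $\alpha(\theta-\theta^\circ)$. Then $\kappa_x=(1-\nu_x)\wedge J_x$. Consequently, at the base point,
$$
\sum_ia_i\kappa_i=0\iff \sum_ia_iJ_i=0\ \text{ and }\ \sum_ia_iJ_i\wedge\nu_i=0. \tag{8}
$$

### 3.3. Consequences of Designs with $p+1$ Points

For points $x_0,\dots,x_p$, put $N=\sum_ie_i\otimes\nu_i$ and $C=\sum_ic_i\psi'_iJ_i\otimes J_i$. By (4),
$$
B=N+N^T+2C. \tag{9}
$$

**Lemma 3.5.** *Generically, $N=\lambda B$ for a scalar $\lambda$. The bivectors $\kappa_x$, $x\in\mathcal X$, span a space of dimension $p$.*

*Proof of Lemma 3.5.* For a design on these points, the residual space is spanned by $(c_i/\sqrt{w_i})_i$. Hence
$$
\rho_i:=1-h_i=\frac{c_i^2/w_i}{\sum_jc_j^2/w_j}.
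$$
The forms $\nu_i$ are closed, so (5) gives
$$
0=dA=\sum_id\rho_i\wedge\nu_i=2\sum_{i<j}\rho_i\rho_j\;d\log|c_i/c_j|\wedge(\nu_i-\nu_j).
$$
At a fixed $\theta$, the weights can make $\rho$ any positive probability vector. Therefore each wedge product vanishes.

Differentiating $\sum_ic_iJ_i=0$ gives $\sum_ie_i(v)\,d\log|c_i|=-B(v,\cdot)$. Thus
$$
d\log|c_i/c_j|=-B(v_{ij},\cdot),\qquad \nu_i-\nu_j=N(v_{ij},\cdot). \tag{10}
$$
By (3), $B(v,\cdot)\wedge N(v,\cdot)=0$ for all $v$. So $N(v,\cdot)=\lambda(v)B(v,\cdot)$ whenever $B(v,\cdot)\ne0$.

Suppose that $B$ has rank at least two. If $B(v,\cdot)$ and $B(v',\cdot)$ are independent, considering $v+v'$ shows that $\lambda(v)=\lambda(v')$. Hence $\lambda$ is constant in $v$.

Suppose that $B=b\,\chi\otimes\chi$ has rank one. Then $N=\zeta\otimes\chi$ for some covector $\zeta$. For Gaussian responses $C=0$, and (9), evaluated at $v\in\ker\chi$, gives $\zeta(v)=0$. So $N$ is again a multiple of $B$. For other responses the same conclusion is Lemma A.2.

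In particular, $N$ is symmetric. By (8), generic sets of $p+1$ bivectors $\kappa_x$ are dependent, and hence all such sets are. Also by (8), generic sets of $p$ of them are independent. ∎

### 3.4. Identification of the Model

The planes in the second alternative below are the rulings of a rational normal scroll. The lemma is close in spirit to the classical description of varieties of minimal degree (Eisenbud and Harris, 1987), but we prove it by linear algebra.

**Lemma 3.6.** *One of the following holds.*

1. *All the planes $L_x$ contain a common nonzero element.*
2. *There are a basis $\alpha_0,\dots,\alpha_{k_1},\beta_0,\dots,\beta_{k_2}$ of $\mathcal A$, with $k_1,k_2\ge1$, and an analytic function $\tau$ on an open subset of $\mathcal X$, such that $L_x$ is spanned there by $\sum_j\alpha_j\tau(x)^j$ and $\sum_j\beta_j\tau(x)^j$.*

*Proof of Lemma 3.6.* Choose the base point and $x_1,\dots,x_{p+2}$ so that any $p$ of the $J_i$ are independent. The linear relations among $\kappa_1,\dots,\kappa_{p+2}$ form a two-dimensional space. By (8), a nonzero relation has at most one zero coefficient. We can therefore choose independent relations $a$ and $a'$ with all $a_i\ne0$, and the numbers $\tau_i=a_i'/a_i$ are distinct.

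Let $E$ be the dual of $\mathcal A$. Map it into $(\mathbb R^2)^{p+2}$ by evaluating at the pairs $(q_i,\ell_i)$. Any $p$ of these pairs span $\mathcal A$. So a nonzero element of $E$ has fewer than $p$ zero blocks, and we may regard $E$ as a subspace of $(\mathbb R^2)^{p+2}$.

Let $T$ multiply the $i$th block by $\tau_i$, and consider the nondegenerate form
$$
\Omega(f,f')=\sum_ia_i\det(f_i,f'_i).
$$
The two relations say that $\Omega(E,E)=0$ and $\Omega(TE,E)=0$. Hence $E+TE$ lies in the $\Omega$-orthogonal complement of $E$, and
$$
\dim(E+TE)\le2(p+2)-(p+1)=\dim E+2.
$$

An eigenvector of $T$ has $p+1$ zero blocks, so it does not lie in $E$. Since $T$ is diagonalizable, $E$ contains no nonzero invariant subspace. By Lemma A.1, $E$ has a basis made of at most two chains. One chain is impossible, because $E$ projects onto the whole of the first block. So $E$ has a basis
$$
f,Tf,\dots,T^{k_1}f,\quad f',Tf',\dots,T^{k_2}f',\qquad k_1+k_2+1=p.
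$$

Let $\alpha_j,\beta_j$ be the dual basis of $\mathcal A$. Then
$$
(q_i,\ell_i)=f_i\sum_j\alpha_j\tau_i^j+f'_i\sum_j\beta_j\tau_i^j,
$$
so $\kappa_i$ is a multiple of $\sum_{j,l}\tau_i^{j+l}\alpha_j\wedge\beta_l$. Every $\kappa_x$ lies in the span of the $\kappa_i$. Therefore
$$
\kappa_x=\sum_{j,l}s_{j+l}(x)\,\alpha_j\wedge\beta_l
$$
with analytic coefficients $s_0,\dots,s_{p-1}$. Since $\kappa_x$ is a single nonzero wedge product, the Hankel matrix $(s_{j+l}(x))$ has rank one.

If $k_1=0$, all the $L_x$ contain $\alpha_0$. If $k_2=0$, they all contain $\beta_0$.

Suppose now that $k_1,k_2\ge1$. We have $s_0\not\equiv0$, because the $\kappa_x$ span $p$ dimensions. Where $s_0\ne0$, rank one gives $s_{j+l}s_0=s_js_l$ for $j\le k_1$ and $l\le k_2$. Hence $s_j=s_0\tau^j$ with $\tau=s_1/s_0$, which is the second alternative. ∎

*Proof of Theorem 3.1.* Sufficiency is Theorem 3.3. For necessity, note that by Lemma 3.4, $\eta_x$ is locally a function of the ratio of any two elements that span $L_x$.

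**Gaussian responses.** The two alternatives of Lemma 3.6 give types (a) and (b), respectively.

**Non-Gaussian responses.** Now $\psi'_x\ne0$ generically. By Lemma 3.5, the form $\sum_ie_i\otimes\omega_i=N+C$ is symmetric, so it equals $B/2$. Evaluating $N=\lambda B$ at the $v_{ij}$ shows that
$$
(1-2\lambda)\omega_i-\psi'_iJ_i\quad\text{does not depend on }i. \tag{11}
$$
Here $1-2\lambda\ne0$, because $J_0$ and $J_1$ are independent.

Take the current $\theta$ as base point. Then (11) says that $(1-2\lambda)q_i+\psi'_i\ell_i$ is the same nonzero affine function for all $i$. The planes $L_{x_0}$ and $L_{x_1}$ are distinct, so they determine this function up to scale. Letting $x_p$ vary, we find a fixed $\beta\neq 0$ that lies in every $L_x$.

Hence $\eta_x=g(x,\ell_x/\beta)$ locally. By Lemma 3.2,
$$
\omega_x=r_xJ_x-d\log|\beta|,\qquad r_x=\frac{g''}{2g'^2}.
$$
By (11), $[(1-2\lambda)r_i-\psi_i']J_i$ does not depend on $i$, so it is zero. Thus $r_x/\psi'_x$ does not depend on $x$.

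For each $x$ this ratio is a function of $\eta_x$. Its differential is therefore parallel to both $J_0$ and $J_1$, and the ratio is a constant, say $2\gamma-1$. Integration gives $g'=a(x)V^{\gamma-1/2}$, that is, $\partial G/\partial u=a(x)V^\gamma$. ∎

### 3.5. Models for Which No Penalty Exists

**Corollary 3.7.** *For the following models, with any analytic link, no analytic reparametrization independent of the design is integrable:*

1. *the sigmoid Emax predictor $\theta_0+\theta_1x^h/(x^h+\theta_2^h)$ with unknown $h$, for any response family of Section 2;*
2. *the Emax predictor $E_x=\theta_0+\theta_1x/(x+\theta_2)$, for any non-Gaussian such family.*

*Proof of Corollary 3.7.* In types (a) and (b), and also in models that are not curved, $J_x=m_xS(\theta)^Tz(x)$ locally. So the ratios of the components of $J_x$ generate a field of functions of $x$ that does not depend on $\theta$. For the sigmoid model this field is $\mathbb R(x^h,\log x)$, which varies with $h$. This proves part 1.

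For part 2, suppose the model is of type (a) or is not curved. In suitable coordinates $\varphi$ we then have $dE_x=r_x(E_x)\,z(x)^Td\varphi$ for some functions $r_x$.

As functions of $x$, the components of $dE_x$ span the space of quadratics divided by $(x+\theta_2)^2$. A multiplier that preserves the quadratics is constant. Hence $r_x(E_x)(x+\theta_2)^2=a(x)b(\theta)$ for some functions $a$ and $b$.

Taking logarithmic differentials, $d\log|b|-2\,d\theta_2/(x+\theta_2)$ is a multiple of $dE_x$. It is nonzero for all but at most one $x$. So the $dE_x$ span at most two dimensions, a contradiction. ∎

## 4. Finite Estimates under the Emax Model

We now take Gaussian errors with variance $\sigma^2$ and doses $0=x_1<\dots<x_M$. If the lowest dose is positive, we measure doses from it, as Aletti et al. (2025) do. Consider
$$
\eta(x,\theta)=\theta_0+\sum_{j=1}^k\frac{\theta_{1j}\,x}{x+\theta_{2j}},\qquad \theta_{1j}>0,\quad 0<\theta_{21}<\dots<\theta_{2k}, \tag{12}
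$$
with $M\ge2k+1$. Parameters that satisfy these constraints are called *admissible*. For $k=1$ this is the Emax model, with $\theta_2=ED_{50}$.

Write $\eta=P/Q$, where $Q(x)=\prod_j(x+\theta_{2j})$. The *coefficient parametrization* uses the coefficients of $P$ and the non-leading coefficients of $Q$. For $k=1$ it is $(\theta_0\theta_2,\ \theta_0+\theta_1,\ \theta_2)$.

We have $|\operatorname{Res}(P,Q)|=\prod_j|P(-\theta_{2j})|$ and $\det I\propto\operatorname{Res}(P,Q)^2\det Z$. By Theorem 3.3, Firth's modification in the coefficient parametrization is $d\log\pi$, where
$$
\pi(\theta)=(\det Z)^{1/4}\prod_j\theta_{1j}\theta_{2j}\prod_{j<l}(\theta_{2l}-\theta_{2j})^2 .
$$
Here $Z=\sum_iw_iz_iz_i^T/Q(x_i)^4$ and $z_i=(1,x_i,\dots,x_i^{2k})^T$.

Let $\bar y_i$ be the mean response at $x_i$. For $0\le\delta<1$, define
$$
\mathcal L_\delta(\theta)=-\frac1{2\sigma^2}\sum_in_i[\bar y_i-\eta(x_i,\theta)]^2+\log\pi(\theta)+\delta\sum_j\log\theta_{2j}.
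$$
The choice $\delta=0$ is Firth's method.

### 4.1. Existence for All Data

**Theorem 4.1.** *Consider model (12) with any design as above, any $\sigma>0$ and any data.*

*(i) If $0<\delta<1$, then $\mathcal L_\delta$ attains its maximum at an admissible parameter.*

*(ii) On any set where $\mathcal L_0$ is bounded below, all the parameters are bounded, and the $\theta_{1j}$ and the gaps $\theta_{2,j+1}-\theta_{2j}$ are bounded away from zero. Thus $\mathcal L_0$ can fail to attain its supremum only through $\theta_{21}\to0$.*

*Proof of Theorem 4.1.* Put $b_j=\theta_{1j}/(1+\theta_{2j})$ and $t_j=\theta_{2j}/(1+\theta_{2j})\in(0,1)$. Then
$$
\eta(x,\theta)=\theta_0+\sum_j\frac{b_jx}{(1-t_j)x+t_j}. \tag{13}
$$
Write $\asymp$ for two-sided bounds with positive constants free of $\theta$.

By the Cauchy–Binet formula, $\det Z$ is a positive combination of the products $\prod_{i\in\mathcal S}Q(x_i)^{-4}$ over the sets $\mathcal S$ of $2k+1$ doses. For $i\ge2$ we have $Q(x_i)\asymp\prod_j(1+\theta_{2j})$, and $Q(0)=\prod_j\theta_{2j}$ is smaller than this product. Hence
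$$
(\det Z)^{1/4}\asymp\prod_j\theta_{2j}^{-1}(1+\theta_{2j})^{-2k}.
$$
Since $\theta_{2l}-\theta_{2j}=(t_l-t_j)(1+\theta_{2j})(1+\theta_{2l})$, we obtain
$$
\pi(\theta)\prod_j\theta_{2j}^\delta\;\asymp\;\prod_{j<l}(t_l-t_j)^2\prod_jb_j\,t_j^{\delta}(1-t_j)^{1-\delta}. \tag{14}
$$

Moreover, $\eta(0,\theta)=\theta_0$ and $\eta(x_M,\theta)-\eta(0,\theta)\asymp\sum_jb_j$. So there are constants $C_1$ and $C_2>0$ such that
$$
\begin{aligned}
\mathcal L_\delta\le{}& C_1-C_2\theta_0^2+\sum_j\big(\log b_j-C_2b_j^2\big)+2\sum_{j<l}\log(t_l-t_j)\\
&+\sum_j\big[\delta\log t_j+(1-\delta)\log(1-t_j)\big].
\end{aligned}
$$
Each term on the right is bounded above. Where $\mathcal L_\delta$ is bounded below, each term is therefore bounded below too. This proves (ii). For $\delta>0$ it also keeps $t_1$ away from zero, so the superlevel sets are compact, and (i) follows. ∎

### 4.2. Bias and Efficiency

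The expectation in the next theorem is taken over all samples, including those for which the MLE does not exist.

**Theorem 4.2.** *In model (12), fix the doses, the proportions $n_i/n$ and an admissible true value $\theta$. Let $\hat\theta$ be any measurable maximizer of $\mathcal L_{1/2}$, with $\sigma^2$ either known or replaced by the pooled within-dose variance. As $n\to\infty$, $\sqrt n(\hat\theta-\theta)$ converges in law to $N(0,(I/n)^{-1})$, and*
$$
\mathrm E\sum_j\log\hat\theta_{2j}=\sum_j\log\theta_{2j}+O(n^{-2}).
$$

*Proof of Theorem 4.2.* Let $\varepsilon$ be the variance used in $\mathcal L_{1/2}$, divided by $n$. It is independent of $\bar y$ and has mean $\sigma^2/n$. Let $\Lambda$ be the penalty in $\mathcal L_{1/2}$, and put
$$
R(\theta')=\sum_i\frac{n_i}n[\bar y_i-\eta(x_i,\theta')]^2 .
$$
Then $\hat\theta$ minimizes $R-2\varepsilon\Lambda$.

*A global bound.* We have $\sqrt{t_j(1-t_j)}\le e^{-|\log\theta_{2j}|/2}$ and $\log b_j\le b_j$. So (14) gives
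$$
\Lambda(\theta')\le C_3\big(1+|\bar y|+\sqrt{R(\theta')}\big)-\tfrac12\sum_j|\log\theta'_{2j}|,
$$
where we drop from $\Lambda$ an additive constant depending on $n$ and the variance. Comparing $\hat\theta$ with $\theta$ and absorbing the square root,
$$
\tfrac12R(\hat\theta)+\varepsilon\sum_j|\log\hat\theta_{2j}|\le R(\theta)+C_4\,\varepsilon(1+|\bar y|+\varepsilon). \tag{15}
$$
Since $nR(\theta)/\sigma^2\sim\chi^2_M$, the second moment of $\sum_j|\log\hat\theta_{2j}|$ is bounded uniformly in $n\ge M+5$.

*Localization.* Let $(\bar y,\varepsilon)$ tend to $(\eta(\theta),0)$, where $\eta(\theta)$ is the true mean vector. By (15), the fitted means tend to the true means. The coordinates $(\hat\theta_0,\hat b,\hat t)$ stay bounded. Consider any of their limit points.

If $t_1=0$ at this point, then on the positive doses (13) is a ratio of polynomials of degree at most $k-1$. It agrees with the true curve at $2k$ points, and hence identically. This is impossible, because the true curve has $k$ poles.

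If $t_1>0$, then (13) is a ratio of polynomials of degree at most $k$ that agrees with the true curve at $2k+1$ points. The two functions coincide, and so do their partial fractions. Thus $\hat\theta\to\theta$.

*Expansion.* The information is nonsingular, since $\operatorname{Res}(P,Q)\ne0$ and $Z$ is positive definite. By the implicit function theorem, $\hat\theta$ is a smooth function of $(\bar y,\varepsilon)$ near $(\eta(\theta),0)$. At $\varepsilon=0$ this function is the local least squares estimator. The delta method gives the limit law.

The complement of this neighbourhood has exponentially small probability. By the moment bound and the Cauchy–Schwarz inequality, it contributes $O(n^{-2})$ to the expectation.

Inside the neighbourhood, expand $f(\hat\theta)$ with a fourth-order remainder, where $f=\sum_j\log\theta_{2j}=\log Q(0)$. The odd moments of $\bar y-\eta(\theta)$ vanish. What remains is the usual first-order bias of a modified-score estimator (Firth, 1993) and a remainder of order $n^{-2}$:
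$$
\mathrm Ef(\hat\theta)-f(\theta)=I^{-1}(df,\,d\Lambda-A)+\tfrac12\operatorname{tr}(I^{-1}\operatorname{Hess}f)+O(n^{-2}).
$$
Evaluate this in the coefficient parametrization. There $d\Lambda-A=\frac12df$, by Theorem 3.3. Also $\operatorname{Hess}f=-df\otimes df$, because $Q(0)$ is a coordinate. The two leading terms cancel. ∎

### 4.3. Three-Point Designs

Let $k=1$ and $M=3$. For a vector $y\in\mathbb R^3$, put
$$
c(y)=\frac{y_2-y_1}{x_2}-\frac{y_3-y_1}{x_3},\qquad s(y)=y_3-y_2 .
$$
Aletti et al. (2025) show that the MLE exists exactly when $c(\bar y)>0$ and $s(\bar y)>0$. Their Case 1 is $c(\bar y)>0\ge s(\bar y)$, and their Case 2 is $c(\bar y)\le0$. The penalty turns out to be a logarithmic barrier for these two conditions.

**Proposition 4.3.** *Let $k=1$ and $M=3$. As a function of the mean vector $\eta$, the penalty in $\mathcal L_\delta$ equals*
$$
(1-\delta)\log c(\eta)+\delta\log s(\eta)
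$$
*up to a constant. For $0<\delta<1$ the maximizer is unique.*

*For $\delta=0$, put*
$$
\hat c=\tfrac12\Big(c(\bar y)+\sqrt{c(\bar y)^2+4\operatorname{Var}c(\bar y)}\Big),\qquad 
\hat s=s(\bar y)-\frac{\sigma^2}{\hat c}\Big(\frac1{n_2x_2}+\frac1{n_3x_3}\Big).
$$
*Firth's equations in the coefficient parametrization have an admissible root if and only if $\hat s>0$, and then $\hat\theta_2=\hat s/\hat c$. In particular, they never have one in Case 1.*

*Proof of Proposition 4.3.* Direct computation gives
$$
c(\eta)=\frac{\theta_1(x_3-x_2)}{(x_2+\theta_2)(x_3+\theta_2)},\qquad s(\eta)=\theta_2\,c(\eta).
$$
So the admissible parameters correspond bijectively to the convex cone $\{c>0,\ s>0\}$. Also $(\det Z)^{-1/4}\propto\theta_2(x_2+\theta_2)(x_3+\theta_2)$, whence $\pi\propto c(\eta)$. This gives the stated penalty, and shows that $\mathcal L_\delta$ is strictly concave in $\eta$.

For $\delta=0$, the stationarity equation is $\eta=\bar y+\operatorname{Var}(\bar y)\nabla c/c(\eta)$. Applying $c$ to it gives a quadratic equation whose only positive root is $\hat c$. Applying $s$ then gives $\hat s$. ∎

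**Remark.** Aletti et al. apply Firth's correction in the parameters $(\theta_0,\theta_1,\theta_2)$, so their estimator is not identical to the one above. Proposition 4.3 is an exact counterpart, for the coefficient parametrization, of the asymmetry seen in their simulations.

## 5. Practical Guidelines and Conclusions

Consider the Gaussian Emax model. Let $D(\theta_2)$ be the determinant of the covariance matrix of $x/(x+\theta_2)$ and $x/(x+\theta_2)^2$ under the design. A change of basis in the quadratics gives $D\propto\theta_2^4\det Z$. Therefore the estimator of Theorem 4.2 maximizes
$$
\text{log-likelihood}+\log\theta_1+\tfrac12\log\theta_2+\tfrac14\log D(\theta_2).
$$

It can be computed as follows.

- For fixed $\theta_2$, put $f_i=x_i/(x_i+\theta_2)$. Let $S_{ff}$ and $S_{fy}$ be the centred sums of squares and products over all observations.
- Take $\theta_1$ to be the positive root of $S_{ff}\theta_1^2-S_{fy}\theta_1-\sigma^2=0$, and choose $\theta_0$ so that the residuals sum to zero.
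- Maximize the resulting function of $\theta_2$ over $(0,\infty)$. No artificial bounds or additional observations are needed.

Two limitations should be kept in mind. The bias statement concerns $\log\theta_2$, and the other parameters generally keep a first-order bias. Also, a finite estimate is no evidence that the Emax model fits the data.

For other curved analytic models, Theorem 3.1 decides whether Firth's method has an objective function for all designs. For the sigmoid and non-Gaussian Emax models it has none. There one must solve the modified score equations directly, or use a penalty aimed at a single estimand or built from the data.

## Appendix A. Auxiliary Results

The first lemma is a form of the canonical decomposition of Brunovský (1970). A *chain* is a sequence $f,Tf,\dots,T^jf$.

**Lemma A.1.** *Let $T$ be a linear operator on a finite-dimensional space, and let $E$ be a subspace that contains no nonzero $T$-invariant subspace. Then $E$ has a basis made of $r=\dim(E+TE)-\dim E$ chains.*

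*Proof of Lemma A.1.* We use induction on $\dim E$. If $E\ne0$, then $r\ge1$, and $E_1=\{f\in E:Tf\in E\}$ has codimension $r$ in $E$.

By induction, $E_1$ has a basis made of $r_1=\dim(E_1+TE_1)-\dim E_1$ chains. Extend each chain by one step. The resulting vectors span $E_1+TE_1\subset E$, and by counting they form a basis of it. Complete this to a basis of $E$ with $r-r_1$ chains of length one. ∎

**Lemma A.2.** *In the setting of Lemma 3.5, $N$ is generically a multiple of $B$ for non-Gaussian responses as well.*

*Proof of Lemma A.2.* Suppose not. Proportionality is an analytic condition, so it fails generically. By the first part of the proof of Lemma 3.5, generically
$$
B=b\,\chi\otimes\chi,\qquad N=\zeta\otimes\chi,\qquad b\ne0,\qquad \zeta\wedge\chi\ne0 .
$$

By (10), the differences $\nu_i-\nu_j$ are parallel to $\chi$ and not all zero. Fix generic $x_0,x_1$, and normalize $\chi=\nu_1-\nu_0$. After shrinking $\Theta$,
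$$
\nu_x=\nu_0+s_x\chi\qquad\text{for all }x.
$$
These forms are closed, so $ds_x$ is parallel to $\chi$.

By Lemmas 3.2 and 3.4, $\nu_x=-d\log f_x$, where $f_x=q_xF_x(u_x)$, $u_x=\ell_x/q_x$ and $F_x=|g'|^{-1/2}e^{\psi}$. In particular $\chi=dt$, with $t=\log(f_0/f_1)$. Since $\operatorname{Hess}f_x=q_xF_x''\,du_x\otimes du_x$, there are analytic scalars $S_x$ such that
$$
D\nu_x-\nu_x\otimes\nu_x=-f_x^{-1}\operatorname{Hess}f_x=S_x\,J_x\otimes J_x .
$$
Evaluating at a nonzero $v\in\ker\chi$ gives
$$
S_xJ_x(v)\,J_x=\alpha+s_x\alpha', \tag{16}
$$
where the covectors $\alpha$ and $\alpha'$ do not depend on $x$.

**Case $S\not\equiv0$.** At a generic $\theta$, the function $x\mapsto S_xJ_x(v)$ is not identically zero. The $J_x$ span $p$ dimensions, so (16) forces $p=2$.

Take $\theta$ as base point. For generic $x$, $\kappa_x$ is a multiple of $\kappa(s_x)$, where
$$
\kappa(s)=(1-\nu_0-s\chi)\wedge(\alpha+s\alpha').
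$$
Since $N$ is not symmetric, (8) shows that the $\kappa_x$ span the three-dimensional space $\Lambda^2\mathcal A$. So $\kappa(s)$ parametrizes a nondegenerate conic in the associated projective plane.

This conic contains the infinitely many points $[\kappa_x]$, which do not depend on the base point. Hence the conic does not depend on $\theta$. Its point at $s=\infty$ is $[\chi\wedge\alpha']$, which represents the plane of affine functions vanishing at $\theta$. As $\theta$ varies, these points fill an open subset of the projective plane. They cannot all lie on one conic.

**Case $S\equiv0$.** Now every $f_x$ is affine, so the level sets of $t$ lie in hyperplanes. Take generic $x_2,\dots,x_p$, and rescale the $c_i$ so that $c_0=1$. By (10), the $c_i$ are locally functions of $t$. Differentiating $\sum_ic_i(t)J_i=0$ gives
$$
\sum_i\dot c_iJ_i=-b\chi. \tag{17}
$$

Let $v$ and $v'$ be constant vectors parallel to a level hyperplane. Evaluate (17) at $v'$ and differentiate along $v$, within that hyperplane. We get $\sum_i\dot c_iH_i(v,v')=0$.

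Also $B(v,v')=0$ for every choice of $x_p$. This means that $H_x(v,v')=J_x(v'')$ for a vector $v''$ free of $x$. By (17), $\chi(v'')=0$. So the function $x\mapsto H_x(v,v')$ belongs to
$$
W=\{x\mapsto J_x(v''):\ \chi(v'')=0\}.
$$

On the other hand, (4) gives
$$
H_x(v,v')=\nu_0(v)J_x(v')+\nu_0(v')J_x(v)+2\psi'_xJ_x(v)J_x(v').
$$
Hence multiplication by $x\mapsto\psi'_xJ_x(v)$ maps $W$ into itself. The space $W$ is nonzero, finite-dimensional and consists of analytic functions. By the Cayley–Hamilton theorem the multiplier satisfies a polynomial equation with constant coefficients, so it is constant in $x$.

It follows that $C(v,\cdot)$ is a multiple of $\sum_ic_iJ_i=0$. Then (9) gives $\zeta(v)\chi=0$ for every $v\in\ker\chi$. This contradicts $\zeta\wedge\chi\ne0$. ∎
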